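# Orienteering with Periodic Time Windows on Directed Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Orienteering Problem with time windows, a walk of duration at most $B$ earns the profit of every vertex that it visits while the vertex is open. Buchin, Hagedoorn, Li and Rehs showed that on a directed cycle one can decide in polynomial time whether all profits can be collected if every vertex opens once, and that this is NP-hard if vertices open several times. We ask what happens when the windows repeat with a common period $P$, as daily opening hours do. Throughout, the graph is a directed cycle of length $C$, waiting is allowed, and visits take no time.

For one window per vertex and period, efficient computation costs one extra period. We compute in polynomial time a walk of duration less than $B+P$ that earns at least the optimal profit for budget $B$. For every fixed $\delta>0$, doing so within duration $B+(1-\delta)P$ is strongly NP-hard, even with unit profits and windows that are single instants. If the budget must be respected, we give a polynomial-time approximation scheme, and an exact algorithm that is polynomial when $B/\max(C,P)$ is bounded.

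For $k$ windows per vertex and period, the loss becomes multiplicative. We collect all profits within $k$ times the optimal duration plus $\mathcal O(k(C+P))$. For fixed $k\ge2$, improving the factor $k$ is NP-hard under the Unique Games Conjecture.

## 1 Introduction

The *Orienteering Problem* models a traveller who has too little time to see everything. Its input is a graph with edge costs and vertex profits, a start vertex and a budget $B$. The task is to find a walk of cost at most $B$ whose vertices have maximum total profit. The problem is NP-hard [10] and has a $(2+\varepsilon)$-approximation on undirected graphs [6].

With *time windows*, a profit is earned only if its vertex is visited while open. For one window per vertex on general graphs, Zhao and Xiao [19] give an $\mathcal O(\sqrt{\log n/\log\log n})$-approximation and rule out a constant factor unless P = NP. For explicit lists of windows there is an $\mathcal O(\log n)$-approximation [3], and there are superconstant lower bounds even on trees [8]. Deciding whether all profits can be collected is NP-hard already on a line [18].

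Buchin, Hagedoorn, Li and Rehs [4] singled out the directed cycle as a graph on which a walk can revisit vertices and good algorithms still exist. For one window per vertex, they solve the covering problem, in which all profits must be collected, in $\mathcal O(n^4)$ time. They also give a polynomial-time approximation scheme (PTAS) for maximising the profit. For several windows per vertex, they prove that covering is NP-complete.

Their reduction places the windows of a vertex at unrelated times. The usual reason for having several windows is more regular: a site opens at the same hours every day. This suggests the following question.

> *On a directed cycle, do daily opening hours behave like one time window or like many?*

We write OP-PTW for the Orienteering Problem with one window per vertex that repeats with a common period $P$. In its covering version, COP-PTW, we minimise the time needed to collect every vertex. We know of no earlier study of the complexity of either problem on directed cycles.

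The answer is that daily opening hours are NP-hard, like many windows, but the difficulty is worth only one day. With one additional period we match the optimal profit in polynomial time, however many periods and rounds the walk spans. No smaller fixed fraction of a period suffices unless P = NP. A second window per period, such as one created by a lunch break, makes covering as hard to approximate as Vertex Cover. Table 1 lists the results.

| Windows per period | Goal | Polynomial time | NP-hard |
|---|---|---|---|
| one | profit $\mathrm{OPT}(B)$ | duration $<B+P$, Thm. 5 | duration $B+(1-\delta)P$, Thm. 10 |
| one | collect everything | duration $<T^*+P$, Cor. 6 | duration $T^*+(1-\delta)P$, Thm. 10 |
| one | respect the budget | exact if $B/\max(C,P)$ is bounded, Thm. 7; PTAS, Thm. 8 | exact, Thm. 10 |
| $k\ge2$ | collect everything | duration $kT^*+\mathcal O(k(C+P))$, Thm. 11 | factor below $k$ (fixed $k$, under the Unique Games Conjecture), Thm. 12 |

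**Table 1.** Results on a directed cycle of length $C$. Here $\mathrm{OPT}(B)$ is the optimal profit for budget $B$, $T^*$ is the least duration of a walk collecting every vertex, and $\delta>0$ is fixed.

The closest earlier results of this kind concern requests at fixed phases, all of which must be served. Orlin [15] minimises the number of vehicles for a fixed periodic schedule. For periodic tasks without travel times, van Lieshout and van Rossum [12] show that a single cyclic roster needs at most one additional worker, and they find an optimal one in polynomial time. Andrews, Bender and Zhang [1] solve disk scheduling with linear seek time exactly when the head travels from one rim of the disk to the other. In our problem the walk also chooses which vertices to serve and when to serve each within its window.

Our algorithms combine known tools. We describe a walk modulo $P$ by cumulative departure counts. These are face potentials of a flow on a torus, and optimising over a homology class through such potentials is the approach of [5, 7, 13]. We observe that on a directed cycle the collected profit is a concave function of potential differences, with no profit counted twice. The optimum may consist of several pieces, which we join by subtour patching in the spirit of Gilmore and Gomory [9].

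## 2 The Orienteering Problem with Periodic Time Windows

The cycle has vertices $v_0,\dots,v_{n-1}$, where $n\ge2$ and indices are taken modulo $n$. The edge $e_i=(v_i,v_{i+1})$ has integer cost $c_i\ge0$, and $C=\sum_i c_i\ge1$. The period $P\ge 1$ and the budget $B\ge0$ are integers. Vertex $v_i$ has a rational profit $\pi_i\ge0$ and a window $[r_i,d_i]$ with integers $0\le r_i<P$ and $r_i\le d_i<r_i+P$. It is *open* at the times $[r_i,d_i]+P\mathbb Z$, and the times $r_i+P\mathbb Z$ are its *release times*. In Section 2.2 a vertex may have up to $k$ such windows. Numbers are encoded in binary.

A *walk* is a sequence of *stays*. A stay is a time interval $[\alpha,\beta]$ spent at a vertex $v_i$, possibly with $\alpha=\beta$. The next stay is at $v_{i+1}$ and begins at time $\beta+c_i$. Unless stated otherwise, a walk begins at $v_0$ at time $0$, and it may end anywhere. It *collects* $v_i$ if one of its stays at $v_i$ contains a time at which $v_i$ is open.

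We first restrict the departure times. Call a walk *eager* if it traverses at most $n^2$ edges and, apart from its last stay, waits at most $n$ times, each time for less than $P$ and until a release time of the current vertex.

**Lemma 1.** *For every walk of duration at most $B$, some eager walk of duration exactly $B$ collects at least the same vertices. Moreover, one can compute nonempty sets $R_i\subseteq\{0,\dots,P-1\}$ of polynomial size such that eager walks leave $v_i$ only at times in $R_i+P\mathbb Z$. Both statements also hold with several windows per period.*

*Proof.* List the collected vertices in the order of their first collection. Travel to each in turn along fewer than $n$ edges, and wait there only until it is open. By induction, each listed vertex is collected no later than before. Finally, extend the last stay until time $B$.

An eager walk leaves $v_i$ at a time $t_0+w$. Here $t_0$ is a release time of some $v_j$, or $t_0=0$ and $j=0$, and $w$ is the cost of a route from $v_j$ to $v_i$ with at most $n^2$ edges. There are at most $n+1$ such routes for each $j$. Let $R_i$ consist of the residues of these times modulo $P$. ∎

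### 2.1 Single Time Window per Period

#### 2.1.1 One Additional Period

Imagine that a copy of the walk starts at every multiple of $P$. We record only how many copies have entered each edge by each time.

Fix the number $L$ of traversed edges, and let $z=L\bmod n$, so that the walk ends at $v_z$. It traverses $e_i$ exactly $a_i=|\{0\le \ell<L:\ell\equiv i \pmod n\}|$ times. The number of its stays at $v_i$ is
$$b_i=a_i+[i=z]=a_{i-1}+[i=0],$$
where a bracket is $1$ if its condition holds and $0$ otherwise.

An *$(L,B)$-timetable* consists of nondecreasing functions $N_0,\dots,N_{n-1}:\mathbb Z\to\mathbb Z$ with the following properties.

- **(T1)** $N_i(t+P)=N_i(t)+a_i$ for all $t$, and $N_i\equiv0$ if $a_i=0$.
- **(T2)** $N_i(t)=N_i(t-1)$ unless $t\in R_i+P\mathbb Z$.
- **(T3)** $A_i(t)\ge D_i(t)$ for all $i$ and $t$, where the arrival and departure counts are
$$A_i(t)=N_{i-1}(t-c_{i-1})+[i=0]\Big\lfloor \frac tP\Big\rfloor,\qquad D_i(t)=N_i(t)+[i=z]\Big\lfloor \frac{t-B}P\Big\rfloor .$$

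A *fractional* timetable may take real values. For $r\le d$, put
$$h_i(r,d)=A_i(d)-D_i(r-1)\ge0 .$$
A timetable *serves* $v_i$ if $h_i(r_i,d_i)\ge1$. Its *value* is $\sum_i\pi_i\min\{1,h_i(r_i,d_i)\}$. For an integral timetable, this is the total profit of the served vertices.

**Lemma 2.** *Every eager walk with $L$ edges and duration $B$ defines an $(L,B)$-timetable that serves exactly the collected vertices.*

*Proof.* Let $N_i(t)=\sum_x\lfloor (t-x)/P\rfloor$, where $x$ ranges over the $a_i$ times at which the walk enters $e_i$. Properties (T1) and (T2) are immediate. Summing over the stays $[\alpha,\beta]$ at $v_i$, we have
$$A_i(t)=\sum\Big\lfloor\frac{t-\alpha}P\Big\rfloor,\qquad D_i(t)=\sum\Big\lfloor\frac{t-\beta}P\Big\rfloor,$$
which gives (T3). The translate $[\alpha,\beta]+mP$ meets $[r,d]$ if and only if $\lfloor (r-1-\beta)/P\rfloor<m\le\lfloor (d-\alpha)/P\rfloor$. Thus $h_i(r,d)$ counts the translates of stays at $v_i$ that meet $[r,d]$. ∎

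**Lemma 3.** *Given $L$, $B$ and nonempty sets $R_i$, one can in polynomial time find an $(L,B)$-timetable of maximum value or report that not even a fractional one exists. No fractional timetable has larger value. The same holds if some values $N_i(t)$ are prescribed to be given integers.*

*Proof.* Use one variable $N_i(t)$ for each $t\in R_i$. By (T1) and (T2), every value of $N_i$, $A_i$ or $D_i$ is a single variable plus a known integer. Monotonicity requires one inequality for each pair of cyclically consecutive elements of $R_i$. The function $A_i-D_i$ has period $P$ and can decrease only at times congruent to an element of $R_i\cup\{B\}$. It therefore suffices to impose (T3) on this set.

Add variables $w_i$ with
$$w_i\le A_i(d_i),\qquad w_i\le D_i(r_i-1)+1,$$
and maximise $\sum_i\pi_i\,(w_i-D_i(r_i-1))$. For the best choice of the $w_i$, this is the value of the timetable.

Every constraint bounds one variable, or the difference of two variables, by an integer. Hence the constraint matrix is totally unimodular. The objective is at most $\sum_i\pi_i$. So if the linear program is feasible, it has an integral optimum, and one can be found in polynomial time [16]. ∎

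A timetable need not come from a single walk. Define a *loop* to be a walk, starting at any vertex and time, that traverses at least one edge, ends at its first vertex, and has a duration divisible by $P$. A loop visits every vertex, and its duration is at least $\max(C,P)$.

**Lemma 4.** *From an $(L,B)$-timetable one can compute the following in time polynomial in $L$ and the input size.*

*(a) A walk from $v_0$ to $v_z$ and a set of loops, together called the* pieces*, that have total duration $B$ and together collect all served vertices.*

*(b) A single walk of duration less than $B+P$ that collects all served vertices.*

*Proof.* (a) If $b_i=0$, then $A_i\equiv D_i\equiv0$ and $v_i$ is not served. At every other vertex we match arrivals to departures in first-in-first-out order. For $j\in\mathbb Z$, let
$$\alpha_{i,j}=\min\{t:A_i(t)\ge j\},\qquad\beta_{i,j}=\min\{t:D_i(t)\ge j\}.$$
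By (T3), $S_{i,j}=[\alpha_{i,j},\beta_{i,j}]$ is a nonempty interval, which we regard as a stay at $v_i$. We have $S_{i,j+b_i}=S_{i,j}+P$, and
$$S_{i,j}\text{ meets }[r,d]\iff D_i(r-1)<j\le A_i(d).\tag{1}$$
In particular, every served vertex has a stay that meets its window.

If $a_i\ge1$, let *trip* $(i,j)$ be the traversal of $e_i$ that starts at time $\min\{t:N_i(t)\ge j\}$. We identify stays, and likewise trips, whose indices $j$ agree modulo $b_i$ and $a_i$ respectively. They are linked as follows.

- For $i\ne z$ we have $D_i=N_i$, so $S_{i,j}$ ends when trip $(i,j)$ starts. Link the stay to the trip.
- Let $\kappa=D_z(B)$. Then $\beta_{z,\kappa}=B$, and we call $S_{z,\kappa}$ *final*. The functions $D_z$ and $N_z$ agree on $[B,B+P)$, and both are at least $\kappa+a_z$ at $B+P$. Hence $S_{z,j}$ ends when trip $(z,j)$ starts, for $\kappa<j\le\kappa+a_z$. Link these pairs.
- For $i\neq0$, trip $(i-1,j)$ ends when $S_{i,j}$ begins. Link the trip to the stay.
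- Let $\kappa'=A_0(0)$. Then $\alpha_{0,\kappa'}=0$, and we call $S_{0,\kappa'}$ *initial*. As in the second case, trip $(n-1,j)$ ends when $S_{0,j}$ begins, for $\kappa'<j\le\kappa'+a_{n-1}$. Link these pairs.

Every stay and trip now has one successor and one predecessor, except that the final stay has no successor and the initial stay has no predecessor. The links thus form one path and some cycles. After translating stays and trips by multiples of $P$, the path is a walk from $v_0$ to $v_z$ starting at time $0$, and each cycle is a loop. For later use, note that the links, as a relation on indices, depend only on $L$, $\kappa$ and $\kappa'$.

It remains to add up the durations. Exactly $A_i(t)-D_i(t)$ indices $j\in\mathbb Z$ satisfy $\alpha_{i,j}\le t<\beta_{i,j}$. So the total waiting time of the pieces is $\sum_i\sum_{t=0}^{P-1}(A_i(t)-D_i(t))$. Any function with $F(t+P)=F(t)+a$ satisfies
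$$\sum_{t=0}^{P-1}\big(F(t)-F(t-c)\big)=ac .$$
Applying this to each $N_i$ and to $\lfloor t/P\rfloor$ shows that the waiting time is $B-\sum_ia_ic_i$. The trips take time $\sum_i a_ic_i$, so the total is $B$.

(b) Suppose the walk from (a) ends at $v_z$ at time $B_0$. Each loop is at $v_z$ at a time congruent to $B_0+o$, for some offset $o\in\{0,\dots,P-1\}$. Process the loops by increasing offset: wait at $v_z$ until the offset is reached, and then run the loop once from there. Running a loop does not change the time modulo $P$. The added waiting time therefore equals the largest offset, which is less than $P$. ∎

**Theorem 5.** *For OP-PTW on a directed cycle, a walk of duration less than $B+P$ and profit at least $\mathrm{OPT}(B)$ can be computed in polynomial time.*

*Proof.* Apply Lemma 3 for each $L\le n^2$. By Lemmas 1 and 2, the best timetable found has value at least $\mathrm{OPT}(B)$. Now apply Lemma 4(b). ∎

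**Corollary 6.** *For COP-PTW on a directed cycle, a walk of duration less than $T^*+P$ that collects every vertex can be computed in polynomial time.*

*Proof.* Call $B$ *good* if some $(L,B)$-timetable with $L\le n^2$ serves every vertex. Lemma 3 with unit profits tests this. By the proof of Lemma 1, $T^*$ is an integer of size at most $n(C+P)$, and by Lemmas 1 and 2 every $B\ge T^*$ is good. Binary search finds a good $B$ such that $B=0$ or $B-1$ is not good. Then $B\le T^*$, and Lemma 4(b) gives the walk. ∎

#### 2.1.2 Respecting the Budget

The additional period is needed only to connect the pieces. Two pieces *meet* if they are at the same vertex at times congruent modulo $P$. A loop can then be inserted into the other piece with no extra waiting. If there are few loops, we can guess where they meet.

**Theorem 7.** *Let $\lambda=\lfloor B/\max(C,P)\rfloor$. OP-PTW on a directed cycle can be solved exactly in time $n^{\mathcal O(\lambda+1)}$ times a polynomial in the input size.*

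*Proof.* Call a timetable *connected* if the graph on its pieces, with an edge between any two that meet, is connected. Inserting the loops along a spanning tree turns such a timetable into one walk of duration $B$ that collects all served vertices.

Let $W$ be an optimal eager walk of duration $B$. We claim that its timetable is connected. The *trace* of a walk is the graph whose nodes are the pairs (vertex, integer time modulo $P$) that it occupies, and whose edges are its unit waiting steps and its trips. Both for $W$ and for the union of the pieces:

- the node $(v_i,t)$ is present if and only if $h_i(t,t)>0$;
- the waiting step from it is present if and only if $A_i(t)>D_i(t)$;
- the trip from it is present if and only if $N_i(t)>N_i(t-1)$.

So the union of the traces of the pieces is the trace of $W$, which is connected. This proves the claim.

By Lemma 4(a) there are at most $\lambda$ loops, so a spanning tree on the pieces has at most $\lambda$ edges. Each tree edge is witnessed by two stays $S_{i,j}$ and $S_{i,j'}$ with a common time $t$. Take $t$ to be the earlier of their two ends, and translate both stays so that $0\le t<P$. Then $t\in R_i\cup\{B\bmod P\}$.

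We guess $L$, $\kappa$, $\kappa'$, these pairs $(i,t)$, and the values $A_i(t)$ and $D_i(t-1)$ for each pair. Apart from $L$ and the pairs, each guess prescribes one value of some function $N_{i'}$. Every departure of $W$ is between $0$ and $nP$ later than the corresponding departure of the walk that never waits. By the formula in Lemma 2, each prescribed value therefore lies in a known set of $na_{i'}+1=\mathcal O(n^2)$ integers. In total there are $n^{\mathcal O(\lambda+1)}$ guesses.

For the correct guess, Lemma 3 returns a timetable of value at least $\mathrm{OPT}(B)$. It has the same links as the timetable of $W$, because $L$, $\kappa$ and $\kappa'$ agree. By (1), its stays $S_{i,j}$ and $S_{i,j'}$ still contain $t$, for every tree edge. Hence it is connected. We try all guesses and output the walk of the best connected timetable found. ∎

Thus the problem is polynomial for a bounded number of days, and also for a bounded number of rounds. Windows that do not repeat, as in [4], correspond to $P>B$ and hence to $\lambda=0$.

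For long walks we can afford to discard one period. As in the PTAS of [4], we sacrifice the least profitable of several sections.

**Theorem 8.** *For $0<\varepsilon\le1$, OP-PTW on a directed cycle has a $(1+\varepsilon)$-approximation that respects the budget and runs in time $n^{\mathcal O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Let $\mu=\lceil1/\varepsilon\rceil+1$. If $B<\mu(C+P)$, then $\lambda<2\mu$ and we use Theorem 7.

Otherwise, take the walk of Theorem 5 and assign to each collected vertex the time of its first collection. The range $[0,B]$ contains $\mu$ disjoint open intervals of length $C+P$. One of them, say $(t,t+C+P)$, accounts for at most a $1/\mu$ fraction of the profit. Drop its vertices. Collect the earlier vertices at their assigned times, and the later ones exactly $P$ before their assigned times.

The later vertices are open at these times by periodicity. At least $C$ time units separate the two parts, which suffices to travel between any two vertices. The new walk ends by time $B$, and its profit is at least $(1-1/\mu)\,\mathrm{OPT}(B)\ge\mathrm{OPT}(B)/(1+\varepsilon)$. ∎

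#### 2.1.3 Hardness

We now show that it is hard to decide whether the pieces can be made to meet. We first isolate this question in a geometric problem.

An instance of RELAY consists of integers $0=H_1<\dots<H_g=H<U$, given in unary, and a point set $Q\subseteq\{0,\dots,U\}\times\{0,\dots,H\}$. A point $(u,y)$ lies in *column* $u$ at *height* $y$. In columns $0$ and $U$, the set $Q$ has exactly the heights $H_1,\dots,H_g$.

A *strand* is a 1-Lipschitz function $f:[0,U]\to\mathbb R$. A *cover* is a family of $g$ strands whose graphs together contain $Q$. A cover defines a permutation $\sigma$, where the strand starting at $H_j$ ends at $H_{\sigma(j)}$. The question is whether some cover has a permutation that is a single $g$-cycle.

**Lemma 9.** *RELAY is NP-hard.*

*Proof.* We go through the problem of covering a row of elements by choosing one interval from each of several pairs. Such problems are known to be hard [2], and we derive the form that we need.

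**Choosing intervals.** Satisfiability is NP-hard when each clause has at most three literals and each variable occurs at most three times [17]. After eliminating pure literals and flipping variables, every variable occurs once negatively and once or twice positively. We may assume that at least four variables remain. Order them so that the last variable does not occur in the first clause.

Form a row of *elements*: first one for each positive occurrence, grouped by variable, and then one for each clause. Each of the $M$ occurrences must choose one of two intervals $I^-$ and $I^+$ of this row. The interval $I^+$ is the element of its clause. For a positive occurrence, $I^-$ is its own element. For a negative occurrence, $I^-$ consists of the one or two elements of its variable. By our ordering, at least one element lies between $I^-$ and $I^+$.

Some choice covers all elements if and only if the formula is satisfiable. Given a satisfying assignment, let the true occurrences choose $I^+$ and the false ones $I^-$. Conversely, given a covering choice, make a variable true exactly if its negative occurrence chooses $I^-$. A clause covered by a negative occurrence is then satisfied. If a clause is covered by a positive occurrence, the element of that occurrence must be covered by the negative occurrence of the same variable, so the clause is again satisfied.

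**Construction.** We use $g$ *tracks*, and *gap* $j$ lies between tracks $j$ and $j+1$. Let $K=M+1$, and choose $g$ so that each element corresponds to a block of $K$ consecutive gaps. Put $\rho=6K$ and $H_j=2\rho(j-1)$.

Each occurrence gets a gadget. Its intervals $I^-$ and $I^+$ correspond to sets of gaps
$$J^-=\{p',\dots,p-1\},\qquad J^+=\{q,\dots,q'-1\},$$
where $p<q$ and each set has at most $2K$ gaps. In this gadget, these gaps are *narrow* and all others are *wide*. Track $j$ has height $G_j$, where $G_1=0$ and $G_{j+1}-G_j$ is $3$ for a narrow gap and $2\rho$ for a wide gap. The gadget occupies the columns from $\tau-\rho$ to $\tau+\rho$, for some $\tau$, and contains:

- the points $(\tau\pm\rho,G_j)$ for all $j$;
- the points $(u,G_j)$ for all integers $u$ with $|u-\tau|<\rho$ and all $j\notin\{p,\dots,q\}$;
- the *middle points* $(\tau,G_j+\rho)$ for $p\le j<q$.

Place the gadgets from left to right, with a *transition* of width $H$ before, between and after them. Thus $U=(M+1)H+2\rho M$. The tracks begin and end at the heights $H_j$. In a transition, each track moves by one unit per column from its old height $G_j$ until it reaches its new height $G'_j$, and all its positions belong to $Q$.

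After $s$ columns of a transition, track $j$ is at the median of $G_j-s$, $G_j'$ and $G_j+s$. So consecutive tracks remain at least $3$ apart. Each column of a transition has $g$ points, so every strand of a cover lies on a track there. It cannot reach a different track in the next column. Hence $\sigma$ is the product of the permutations of the tracks induced by the gadgets.

**From a covering choice to a $g$-cycle.** Let strand $j$ follow track $j$, with the following exceptions. In a gadget whose occurrence chooses $I^-$, each of the strands $p+1,\dots,q$ moves down to the middle point below it and returns. Strand $p$ moves down to $G_{p'}$ and returns, which is possible because $G_p-G_{p'}\le6K=\rho$. On the way it meets the strands $p',\dots,p-1$. The choice $I^+$ is handled symmetrically.

This is a cover. Since every gap lies in a chosen interval, the union of the graphs of the strands is connected. As long as $\sigma$ has more than one cycle, two strands from different cycles therefore share a point. Exchanging their continuations at this point merges the two cycles and leaves the union unchanged. We end with a $g$-cycle.

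**From a $g$-cycle to a covering choice.** A permutation *crosses* gap $j$ if it does not map $\{1,\dots,j\}$ to itself. We prove two facts about the permutation of a gadget, in any cover.

*It crosses at most one wide gap.* If it crosses the wide gap $j$, then one strand passes this gap upwards and another downwards. Both need the full width $2\rho$ of the gadget, so both have height $G_j+\rho$ in column $\tau$. This column contains $g-1$ points of $Q$, so at most one height in it is shared by two strands.

*It does not cross gaps of both $J^-$ and $J^+$.* The middle point at height $G_j+\rho$ can be reached only by the strands entering on tracks $j$ and $j+1$. There are $q-p$ middle points and $q-p+1$ such strands. So the strand entering on track $p$ or the one entering on track $q$ visits a middle point.

In the first case, that strand has height at least $G_p$ throughout the gadget. So do all strands entering above it, because they enter at height at least $G_p+2\rho$. The remaining $p-1$ strands must then cover the tracks $1,\dots,p-1$ in every column, and so they cannot change tracks. Hence no gap of $J^-$ is crossed. In the second case, symmetrically, no gap of $J^+$ is crossed.

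Let each occurrence choose the interval in which its gadget crosses narrow gaps, or either interval if there is none. A $g$-cycle crosses every gap, so every gap is crossed in some gadget. At most $M<K$ gaps are crossed as wide gaps. Every block therefore contains a gap that is crossed as a narrow gap, and so every element is covered. ∎

Identifying columns $0$ and $U$ turns RELAY into disk scheduling with linear seek time, in which the head must return to its start after $g$ rotations. This closed-tour version is therefore NP-hard, in contrast to the version solved in [1].

We now let each strand be one day of a walk on a directed cycle.

**Theorem 10.** *Fix $0<\delta<1$. For OP-PTW on a directed cycle, it is strongly NP-hard to distinguish between the following cases, even with unit profits and $r_i=d_i$ for all $i$:*

*(i) some walk of duration at most $B$ collects every vertex;*

*(ii) no walk of duration at most $B+(1-\delta)P$ collects every vertex.*

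*Proof.* Given an instance of RELAY, put
$$P=4U\lceil1/\delta\rceil,\qquad C=P-U,\qquad B=(g-1)P+2U.$$
Then $C>U+H$ and $B+(1-\delta)P<gP$.

For each $(u,y)\in Q$, place a vertex with window $[2u,2u]$ at position $u+y$ on a cycle of length $C$. Vertices at the same position are ordered by $u$ and joined by edges of cost $0$. The start vertex is the one for $(0,0)$. All numbers are polynomially bounded.

Suppose a cover has a $g$-cycle $\sigma$. For $0\le\ell<g$, let $f_\ell$ be the strand starting at $H_{\sigma^\ell(1)}$. Prescribe the distance travelled by time $\ell P+2u$ to be
$$X(\ell P+2u)=\ell C+u+f_\ell(u)\qquad(0\le u\le U).$$
Within each day, the speed lies between $0$ and $1$. Since $f_{\ell+1}(0)=f_\ell(U)$, the distance to be covered overnight is $C-U=P-2U$, which is exactly the time available. Hence a walk can visit the vertices of the points on $f_0,f_1,\dots,f_{g-1}$ in this order, each while it is open. It ends at time $B$, so (i) holds.

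Conversely, suppose a walk of duration less than $gP$ collects every vertex. Let $X(t)$ be the distance it has travelled by time $t$, a nondecreasing 1-Lipschitz function that we keep constant after the walk ends. The $g$ vertices from column $0$ have distinct positions and can be collected only at the times $0,P,\dots,(g-1)P$. Hence
$$X(\ell P)=m_\ell C+H_{s_\ell}\qquad(0\le\ell<g),$$
where the $m_\ell$ are integers, $s_0,\dots,s_{g-1}$ is a permutation of $1,\dots,g$, and $s_0=1$.

The function $f_\ell(u)=X(\ell P+2u)-u-m_\ell C$ is a strand starting at $H_{s_\ell}$. If the vertex of $(u,y)$ is collected at time $\ell P+2u$, then $f_\ell(u)\equiv y\pmod C$. As $|f_\ell(u)-y|\le U+H<C$, it follows that $f_\ell(u)=y$. So these strands form a cover. Let $\sigma$ be its permutation.

For $\ell<g-1$, the distance travelled between times $\ell P+2U$ and $(\ell+1)P$ is
$$(m_{\ell+1}-m_\ell)\,C-U+H_{s_{\ell+1}}-H_{\sigma(s_\ell)},$$
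and it lies in $[0,C-U]$. Since $H<U$ and $H<C$, this forces $m_{\ell+1}-m_\ell=1$, and then $s_{\ell+1}\le\sigma(s_\ell)$.

The left sides of these $g-1$ inequalities sum to $2+\dots+g$. The right sides are distinct elements of $\{1,\dots,g\}$, so their sum is no larger. Thus $s_{\ell+1}=\sigma(s_\ell)$ for all $\ell<g-1$, and $\sigma$ is a $g$-cycle. Therefore every no-instance of RELAY gives case (ii). ∎

In particular, the additional period in Theorem 5 and Corollary 6 cannot be shortened to $(1-\delta)P$ unless P = NP. Since the profits are unit, the scheme of Theorem 8 cannot be made fully polynomial either.

### 2.2 Multiple Time Windows per Period

With several windows per period, we use a fractional timetable to select one window for each vertex.

**Theorem 11.** *On a directed cycle with at most $k$ windows per vertex and period, a walk of duration less than $k(T^*+C+P)+P$ that collects every vertex can be computed in polynomial time.*

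*Proof.* Make an optimal walk eager as in Lemma 1, without extending its last stay. Continue to $v_0$ and wait there until a multiple of $P$. The result is an eager walk whose number of edges $L\le n^2$ is a positive multiple of $n$, and whose duration $B=bP$ is less than $T^*+C+P$. It travels for $LC/n$ time and waits for less than $(n+1)P$. So there are only $\mathcal O(n^2)$ candidates for the pair $(L,B)$.

For each candidate, use linear programming to look for a fractional $(L,B)$-timetable with
$$\sum_{[r,d]\text{ a window of }v_i}h_i(r,d)\ge1\qquad\text{for all }i .$$
By the proof of Lemma 2, the pair above is feasible. Take a feasible pair with the smallest $B=bP$, together with a solution $(N_i)$.

The functions $kN_i$ form a fractional $(kL,kB)$-timetable. Indeed, $z=0$, so for $i\ne0$ the functions $A_i$, $D_i$ and $h_i$ are multiplied by $k$. At $v_0$ we have
$$A_0(t)-D_0(t)=N_{n-1}(t-c_{n-1})-N_0(t)+b,$$
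which is also multiplied by $k$. Moreover,
$$h_0(r,d)=\big(N_{n-1}(d-c_{n-1})-N_0(r-1)+b\big)+\big|[r,d]\cap P\mathbb Z\big|,$$
where the first term is nonnegative and is multiplied by $k$.

For each vertex, keep only one window with $h_i(r,d)\ge1/k$ before scaling. After scaling, this window has $h_i(r,d)\ge1$. This also holds at $v_0$, where either the second term above is at least $1$ or the whole expression is multiplied by $k$.

The resulting instance has one window per period and a fractional timetable serving every vertex. Lemma 3, with unit profits and the same sets $R_i$, gives an integral $(kL,kB)$-timetable serving every vertex. Lemma 4(b) turns it into a walk of duration less than $kB+P$. ∎

Khot and Regev [11] proved, assuming the Unique Games Conjecture, that for every fixed $k\ge2$ it is NP-hard to approximate minimum vertex cover in $k$-uniform hypergraphs within any constant below $k$. Under that conjecture, the next theorem shows that the factor in Theorem 11 is optimal. For $k=2$, a recent preprint [14] states the same hardness of Vertex Cover without the conjecture.

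**Theorem 12.** *Fix $k\ge2$, $\gamma\ge1$ and $\eta\ge0$. Suppose a polynomial-time algorithm collects every vertex within duration $\gamma T^*+\eta(C+P)$ on directed cycles with unit edge costs and at most $k$ single-instant windows per vertex and period. Then vertex cover in $k$-uniform hypergraphs has a polynomial-time $(\gamma+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Take a hypergraph on $\{1,\dots,\nu\}$ with edge set $E\neq\emptyset$ and minimum vertex cover size $\theta$. The cycle consists of $v_0$, with window $[0,0]$, followed by $\nu^2$ consecutive *groups*. Each group has one vertex for every hyperedge. All edges have cost $1$, so $C=\nu^2|E|+1$. Put $P=C+\nu$. If $v_x$ represents the hyperedge $e$, it has the windows $[x+a,x+a]$ for $a\in e$. We call $a$ the *label* of this window.

Given a vertex cover, spend one period on each of its elements $a$: leave $v_0$ at offset $a$, go round the cycle without waiting, and wait at $v_0$ for the next period. This collects every vertex, so $T^*\le\theta P$.

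Conversely, consider a walk of duration $T$ that collects every vertex. It is active in $m=\lfloor T/P\rfloor+1$ periods. We extract a vertex cover of size at most $m$, which is trivial if $m\ge\nu$.

Let $m<\nu$. Suppose that within one period the walk collects $v_x$ with label $a$ and later $v_{x'}$ with label $a'$. If $x'<x$, the travel time is at least $C+x'-x$, which gives $a'-a\ge C$, a contradiction. So $x'\ge x$, the travel time is at least $x'-x$, and $a'\ge a$.

Within a period, the walk thus collects from the groups in order and changes its label at most $\nu-1$ times. Over all periods there are fewer than $\nu^2$ changes. Hence there is a group in which each period uses at most one label. These at most $m$ labels meet every hyperedge.

Since $C\le P$, the assumed algorithm yields a vertex cover of size at most $\gamma\theta+2\eta+1$. This is at most $(\gamma+\varepsilon)\theta$ unless $\theta<(2\eta+1)/\varepsilon$, and covers of that constant size can be found by enumeration. ∎

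## 3 Conclusion and Open Problems

On a directed cycle with one window per period, choosing the vertices and their visiting times is a linear programming problem. The NP-hard part is connecting the solution into a single walk. One additional period always pays for this, and no smaller fixed fraction of a period does unless P = NP. With $k$ windows per period, the asymptotic approximation ratio for covering is $k$, assuming the Unique Games Conjecture and P ≠ NP.

Three questions remain open. Is OP-PTW on directed cycles fixed-parameter tractable in $B/P$? How well can the profit be approximated with two windows per period and a strict budget? Finally, is there a strongly connected network other than the directed cycle on whose subdivisions a constant number of additional periods allows the optimal profit to be matched in polynomial time?
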